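# Finding Concise Local Explanations Beyond Rank-Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a small local explanation (anchor) with large coverage. Ordyniak, Paesani and Szeider proved that it is fixed-parameter tractable for the rank-width of the incidence graph. We extend their theorem to *anchor-width*, a strictly more general parameter. It depends only on which feature sets are anchors and on their coverage, and it can be constant when the incidence graphs have unbounded twin-width and mim-width. Our algorithm is deterministic and needs no decomposition as input. Its main ingredient is a fixed-parameter approximation algorithm for the rank-width of multilinear polynomials, and hence of hypergraphs of arbitrary arity. We also show that a natural further relaxation of the parameter gives XP-tractability but, under the Exponential Time Hypothesis, not fixed-parameter tractability.

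## 1 Introduction

An *anchor* explains the classification of an example by a set of features that separates it from all differently classified examples [Ribeiro *et al.*, 2018]. Good anchors are small and apply to many other examples. Ordyniak *et al.* [2023] formalized this task as MINIMUM ANCHOR (MA). Their main algorithmic result (Theorem 10 there) states that MA is fixed-parameter tractable (fpt) for the rank-width of the incidence graph. They also showed that MA remains NP-hard for bounded twin-width.

Other structural results for domination-type problems also restrict the underlying graph. There are algorithms for rank-width and clique-width [Bui-Xuan *et al.*, 2013; Oum *et al.*, 2014], and the dependence on rank-width is known to be optimal [Liu and Meng, 2026]. Mim-width yields XP-algorithms [Bergougnoux *et al.*, 2023]. When the solution size is a parameter as well, there are meta-theorems for twin-width [Balabán *et al.*, 2025] and, for first-order properties, for all monadically dependent classes [Dreier *et al.*, 2026].

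However, a data set with a complicated incidence graph can have very simple anchors. We therefore measure the objective function itself. Informally, an instance has small *anchor-width* if its features can be split recursively so that, once a bounded amount of information has crossed a split, its two sides contribute independently to the objective. We prove the following.

1. MA is fpt for anchor-width alone, with no decomposition given (Theorem 10). This strictly extends the rank-width theorem (Lemma 1) and covers instances outside all the graph classes above (Observation 2).
2. For the more general parameter *value-width*, MA is in XP (Theorem 11), but is not fpt unless the Exponential Time Hypothesis (ETH) fails (Theorem 3).
3. The rank-width of an explicitly given multilinear polynomial has a deterministic fpt-approximation (Theorem 4).

The gain lies in the range of tractable instances. Our dependence on the parameter is computable, but much larger than that of the algorithms designed for rank-width.

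Semantic width measures have been studied before. Without coverage, anchor-width is equivalent to the *factor width* of Bova and Szeider [2017], applied to the Boolean function that recognizes anchors. Allowing additive offsets is in the spirit of *finite integer index* [Bodlaender and van Antwerpen-de Fluiter, 2001]. For polynomials with 0/1 coefficients, the width in Theorem 4 is equivalent to the *hyper-rankwidth* of Bojańczyk [2023]. Its linear version is the width of read-once oblivious algebraic branching programs, which is NP-hard to minimize [Bhargava *et al.*, 2024]. We are not aware of an earlier fpt-approximation for these measures. Their cut functions are not submodular, so the algorithm of Oum and Seymour [2006] does not apply directly.

## 2 Problem Definition

We use the terminology of Ordyniak *et al.* [2023]. A *classified data set* $(E,F,m)$ consists of a set $F$ of features, a multi-set $E$ of examples $e:F\to\mathbb Z$, and a class $m(e)$ for each example. Fix $x\in E$ and put $D(e)=\{f\in F\mid e(f)\ne x(f)\}$. An example $e$ is *positive* if $m(e)=m(x)$ and *negative* otherwise.

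A set $A\subseteq F$ is an *anchor* if it meets $D(e)$ for every negative $e$. Its *coverage* is the number of positive $e\in E\setminus\{x\}$ with $D(e)\cap A=\emptyset$.

> MINIMUM ANCHOR (MA)
>
> **Input:** A classified data set $(E,F,m)$, an example $x\in E$, and integers $k,c\ge0$.
>
> **Question:** Does some anchor have size at most $k$ and coverage at least $c$?

We assume that $|F|\ge2$ and that $F$ is an anchor, since the other instances are trivial. The *value* $\mathrm{val}(A)$ is one plus the coverage of $A$ if $A$ is an anchor, and $0$ otherwise. Thus MA asks for a set $A$ with $|A|\le k$ and $\mathrm{val}(A)>c$.

The *incidence graph* joins each example $e$ to the features in $D(e)$. We write $N(A)$ for the neighborhood of $A$ in this graph, and $[t]$ for $\{1,\dots,t\}$. Ranks are over $\mathbb Q$ unless stated otherwise.

## 3 Structural Parameters

A *layout* of a set $V$ is a tree with leaf set $V$ whose inner nodes have degree three. Each edge splits $V$ into two *sides* $X$ and $\overline X=V\setminus X$. Given a cost for every bipartition, the *width* of a layout is the largest cost of one of its edges. The *rank-width* of a graph is the minimum width of a layout of its vertices, where the cost is the GF(2)-rank of the adjacency matrix between $X$ and $\overline X$. For an MA instance $I$, let $rw(I)$ be the rank-width of its incidence graph.

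For $X\subseteq F$, the *value matrix* $M_X$ has a row for each $A\subseteq X$, a column for each $B\subseteq\overline X$, and entries $\mathrm{val}(A\cup B)$. Its *support* $\widehat M_X$ is obtained by replacing all nonzero entries by $1$. The *mixed difference* of rows $A,A'$ and columns $B,B'$ is
$$\mathrm{val}(A\cup B)-\mathrm{val}(A'\cup B)-\mathrm{val}(A\cup B')+\mathrm{val}(A'\cup B').$$
A submatrix is *additive* if all its mixed differences vanish, or equivalently, if its entries have the form $g(A)+h(B)$.

Each of our two parameters is the minimum width of a layout of $F$.

**anchor-width ($aw$).** The cost of $X$ is the least $w$ such that the rows and the columns of $M_X$ can each be colored with $w$ colors so that every *block*, given by one row color and one column color, is additive.

**value-width ($vw$).** The cost of $X$ is the larger of the ranks of $M_X$ and $\widehat M_X$.

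The next lemma shows that $vw$ dominates $aw$, which dominates $rw$.

**Lemma 1.** *Let $t=2^{2^{rw(I)}}$. Then $aw(I)\le t2^t$ and $vw(I)\le2\,aw(I)^2$.*

*Proof.* Restrict an optimal layout of the incidence graph to $F$. Every resulting side is $X=X'\cap F$ for an original side $X'$. For $A\subseteq X$ and $B\subseteq\overline X$, put $O(A)=N(A)\setminus X'$ and $O(B)=N(B)\cap X'$. The adjacency matrix of the cut has at most $2^{rw(I)}$ distinct rows and columns, so $O(A)$ and $O(B)$ each take at most $t$ values.

Color $A$ by $O(A)$ together with the set of those values $O(B)$ for which $N(A)\cup O(B)$ contains all negative examples in $X'$. Color $B$ symmetrically. The two colors determine whether $A\cup B$ is an anchor. If it is, its value counts the positive examples in $X'$ that avoid $N(A)\cup O(B)$ and those outside $X'$ that avoid $N(B)\cup O(A)$. Hence every block is additive.

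An additive block has rank at most two. As its entries are non-negative, zeros at $(A,B)$ and $(A',B')$ force zeros at $(A,B')$ and $(A',B)$. So its zeros form a rectangle, and its support also has rank at most two. Summing over the blocks gives the second bound. □

The domination of rank-width is strict.

**Observation 2.** *There is a class of instances of anchor-width at most three whose incidence graphs contain the 1-subdivision of every graph as an induced subgraph.*

*Proof.* Let $x$ be the only positive example. For every pair of features, add a negative example $e$ with $D(e)$ equal to that pair. Then $\mathrm{val}(A)=1$ if $|F\setminus A|\le1$, and $\mathrm{val}(A)=0$ otherwise. It suffices to color $A\subseteq X$ by $\min\{2,|X\setminus A|\}$, and the columns likewise. □

This class has unbounded rank-width, twin-width and mim-width, and it is not monadically dependent.

## 4 A Hardness Result

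We first show that anchor-width cannot be replaced by value-width in our main theorem.

**Theorem 3.** MA *is not fpt for value-width unless ETH fails.*

*Proof.* Under ETH, MAX-CUT is not fpt for clique-width [Fomin *et al.*, 2014]. Given a graph $G$ of clique-width $t$, create features $v_0,v_1$ and a negative example with difference set $\{v_0,v_1\}$ for each vertex $v$. For each edge $uv$, create positive examples with difference sets $\{u_0,v_1\}$ and $\{u_1,v_0\}$. An anchor of size at most $|V(G)|$ selects exactly one feature per vertex, and its coverage is the size of the corresponding cut.

The rank-width of $G$ is at most $t$ [Oum and Seymour, 2006]. In a witnessing layout, attach $v_0$ and $v_1$ to each leaf $v$. Cuts with a singleton side have cost at most two. For every other cut, $\widehat M_X$ has rank one. Moreover, the matrix counting the positive examples outside $N(A\cup B)$ has rank at most $2\cdot2^t+2$, and $M_X$ is its entrywise product with $\widehat M_X$. Hence the value-width is at most $2^{t+1}+2$. □

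## 5 An Algorithm for Computing Layouts

Let $P$ be a multilinear polynomial over $\mathbb Q$ in a set $V$ of $n\ge2$ variables, given by its list of terms. For $X\subseteq V$, its *coefficient matrix* has a row for each $\alpha\subseteq X$ and a column for each $\beta\subseteq\overline X$. The entry is the coefficient of $\prod_{v\in\alpha\cup\beta}v$. We denote the rank of this matrix by $\mathrm{rk}_P(X)$, or simply $\mathrm{rk}(X)$, and use it as the cost of $X$. Gaussian elimination on the nonzero rows and columns yields, in polynomial time, a decomposition
$$P=\sum_{j=1}^{\mathrm{rk}(X)}g_jh_j,\tag{1}$$
where the $g_j$ are linearly independent polynomials in $X$ and the $h_j$ are linearly independent polynomials in $\overline X$.

**Theorem 4.** *Let $w\ge1$ and $W=2^{2^{w+1}}$. There is a deterministic algorithm, fpt for $w$, that either correctly reports that $P$ has no layout of width at most $w$, or outputs a layout of width at most $2^{3W}$.*

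The idea is to compare $\mathrm{rk}$ with the cut-rank of the Hessian of $P$ at a suitable point, which is submodular. Hessian ranks are a familiar tool for algebraic lower bounds [Mignon and Ressayre, 2004]. We begin with a constructive relative of rank concentration [Agrawal *et al.*, 2013].

**Lemma 5.** *Let $U$ be a $u$-dimensional space of multilinear polynomials in variables $Y\subseteq V$, given by a basis. In time fpt for $u$, we can compute $S\subseteq Y$ and $p\in[n^2+1]^Y$ such that:*

1. *substituting $p$ for the variables in $Y\setminus S$ is injective on $U$;*
2. *the map $g\mapsto(\partial_yg(p))_{y\in S}$ sends $U$ onto $\mathbb Q^S$.*

*In particular, $|S|\le u\le2^{|S|}$.*

*Proof.* Process the variables $y\in Y$ in turn. If some substitution $y=a$ with $a\in[n^2+1]$ is injective on the current space, apply it and set $p_y=a$. Otherwise put $y$ into $S$. This gives (1). The final space $U'$ consists of multilinear polynomials in $S$, so $u\le2^{|S|}$.

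Let $y\in S$ and $a\in[n^2+1]$. When $y$ was processed, some nonzero polynomial of the current space vanished under $y=a$. Its image in $U'$ is nonzero and still vanishes under $y=a$. It therefore equals $(y-a)h_{y,a}$ for a nonzero multilinear polynomial $h_{y,a}$ in $S\setminus\{y\}$.

Choose the $p_y$, $y\in S$, independently and uniformly from $[|S|^2+1]$. Conditioned on $p_y$, the Schwartz–Zippel lemma shows that $h_{y,p_y}(p)=0$ has probability at most $|S|/(|S|^2+1)$. Hence some choice makes all these values nonzero. For this choice, the gradient of $(y-p_y)h_{y,p_y}$ at $p$ is a nonzero multiple of the unit vector of $y$. This proves (2), and therefore $|S|\le u$. We find a suitable choice by testing at most $(u^2+1)^u$ points. □

For a point $p$, possibly over an extension field of $\mathbb Q$, let $H_p$ be the matrix with entries $\partial_u\partial_vP(p)$. Put $\rho_p(X)=\operatorname{rank}H_p[X,\overline X]$. As the cut-rank function of a matrix, $\rho_p$ is submodular [Oum and Seymour, 2006].

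**Lemma 6.** *We always have $\rho_p(X)\le\mathrm{rk}(X)$. If $\mathrm{rk}(X)\ge W$, then a point $p\in[n^2+1]^V$ with $\rho_p(X)>w$ can be computed in time fpt for $w$.*

*Proof.* By (1), $H_p[X,\overline X]=\sum_j\nabla g_j(p)\nabla h_j(p)^{\mathsf T}$, which gives the inequality.

Suppose that $\mathrm{rk}(X)\ge W$. Apply Lemma 5 to the span of $g_1,\dots,g_W$. It fixes $p$ on $X$ so that the matrix $(\partial_ug_j(p))_{u,j}$ has rank at least $2^{w+1}$. Since the $h_j$ are independent, the polynomials
$$P_u=\sum_j\partial_ug_j(p)\,h_j\qquad(u\in X)$$
span a space of dimension at least $2^{w+1}$. Apply Lemma 5 to a subspace of exactly this dimension. It fixes $p$ on $\overline X$ so that the gradients of the $P_u$ have rank at least $w+1$. These gradients are the rows of $H_p[X,\overline X]$. □

A point that works for one cut may fail for another. We will improve the point step by step, as in the matrix completion algorithm of Geelen [1999]. This uses the König–Egerváry theorem for mixed matrices.

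**Proposition 7** (see Murota 2000, Section 4.2)**.** *Let $K$ be a matrix over a field, with row set $R$ and column set $C$. Let $T$ be a matrix of the same format whose nonzero entries are distinct new indeterminates. Then $\operatorname{rank}(K+T)$ is the minimum of*
$$\operatorname{rank}K[R',C']+|R\setminus R'|+|C\setminus C'|$$
*over all $R'\subseteq R$ and $C'\subseteq C$ with $T[R',C']=0$.*

We say that $X$ *separates* $(Q_1,Q_2)$ if $Q_1\subseteq X\subseteq V\setminus Q_2$.

**Lemma 8.** *Let $Q_1,Q_2\subseteq V$ be disjoint. In time fpt for $w$, we can either find a set $X$ separating $(Q_1,Q_2)$ with $\mathrm{rk}(X)<W$, or correctly report that every such set has $\mathrm{rk}(X)>w$.*

*Proof.* Let $Z=V\setminus(Q_1\cup Q_2)$, and let $\lambda_p=\lambda_p(Q_1,Q_2)$ be the minimum of $\rho_p$ over the separating sets. By submodularity, the minimizers are closed under intersection. The smallest one is
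$$X_p=Q_1\cup\{z\in Z\mid\lambda_p(Q_1,Q_2\cup\{z\})>\lambda_p(Q_1,Q_2)\}.\tag{2}$$
For rational $p$, submodular function minimization [Schrijver, 2000] computes $\lambda_p$ and $X_p$ in polynomial time.

Start with $p=0$. If $\lambda_p>w$, we give the negative answer, which is correct by Lemma 6. If $\mathrm{rk}(X_p)<W$, we return $X_p$. Otherwise Lemma 6 provides $p'$ with $\rho_{p'}(X_p)>w\ge\lambda_p$. We show how to increase the pair $(\lambda_p,|X_p|)$ lexicographically.

Consider $p^*=p+\tau(p'-p)$ over $\mathbb Q(\tau)$. Specializing $\tau$ cannot increase a rank, so $\rho_{p^*}\ge\max\{\rho_p,\rho_{p'}\}$. Thus $\lambda_{p^*}\ge\lambda_p$. If equality holds, then $X_{p^*}$ minimizes $\rho_p$ and differs from $X_p$, so it strictly contains $X_p$. In either case the pair increases.

It remains to replace $\tau$ by a small integer. Let $T$ have distinct indeterminates at the positions $(z,z)$, $z\in Z$, and zeros elsewhere. We claim that
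$$\operatorname{rank}\bigl(H_p[V\setminus Q_2,V\setminus Q_1]+T\bigr)=\lambda_p(Q_1,Q_2)+|Z|.\tag{3}$$
Indeed, $T[R',C']=0$ means that $R'$ and $C'$ are disjoint. Enlarging either set does not increase the expression in Proposition 7. We may therefore assume that they partition $V$, which gives (3).

Apply (3) at $p^*$ to each of the at most $n+1$ values $\lambda$ in (2). Each value is witnessed by a nonzero minor of degree at most $n^2$ in $\tau$. So some $\tau\in\{0,\dots,(n+1)n^2\}$ preserves all of them. We try these integers and move to a point that increases the pair.

There are $O(wn)$ rounds, and each adds $O(\log n)$ bits to each coordinate of $p$. □

To assemble cuts into a layout, we need a small description of the boundary of a set. Let $L_X(P)$ be the span of the polynomials obtained from $P$ by substituting rationals for all variables outside $X$. This is the span of the $g_j$ in (1). For $Y\subseteq X$, the space $L_X(P)$ determines $L_Y(P)$.

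A set $S\subseteq\overline X$ is a *probe* for $X$ if some substitution of rationals for the variables in $\overline X\setminus S$ leaves $L_X$ unchanged. In this case $\mathrm{rk}(X)\le2^{|S|}$.

**Lemma 9.**

1. *A probe for $X$ of size at most $\mathrm{rk}(X)$ can be computed in time fpt for $\mathrm{rk}(X)$.*
2. *If $S$ is a probe for $X$ and $v\in X$, then $S\cup\{v\}$ is a probe for $X\setminus\{v\}$.*
3. *If $S$ and $S'$ are probes for $X$ and $X'$, then $(S\cap X')\cup S'$ is a probe for $X\cap X'$.*

*Proof.* For the first claim, apply Lemma 5 to the span of the $h_j$. They stay independent under the substitution, so $L_X$ is unchanged. For the second claim, use the same substitution as for $S$.

For the third claim, let $\sigma$ and $\sigma'$ be substitutions witnessing the two probes. Obtain $P_1$ from $P$ by applying $\sigma$ only to the variables in $X'\setminus(X\cup S)$. Substitutions outside $X$ can only shrink $L_X$, and all of $\sigma$ preserves it. Hence $L_X(P_1)=L_X(P)$.

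Obtain $P_2$ from $P_1$ by applying $\sigma'$. The first substitution acts within $X'$, so it commutes with $\sigma'$ and with forming $L_{X'}$. Hence $L_{X'}(P_2)=L_{X'}(P_1)$. Together, these equalities give $L_{X\cap X'}(P_2)=L_{X\cap X'}(P)$. The variables outside $X\cap X'$ that remain free are exactly those of $(S\cap X')\cup S'$. □

We can now use the recursive splitting scheme of Robertson and Seymour [1995], with probes in the role of separators.

*Proof of Theorem 4.* We recursively split sets $X$ that come with a probe $S$ of size at most $3W$. We start with $X=V$ and $S=\emptyset$, and stop at singletons.

If $|S|<3W$, we split off any $v\in X$ and continue with the probe $S\cup\{v\}$ for $X\setminus\{v\}$.

If $|S|=3W$, we apply Lemma 8 to every partition of $S$ into two parts of size at most $2W$. Every layout has an edge inducing such a partition. So if all calls fail, there is no layout of width at most $w$. Otherwise we obtain a set $X'$ that splits $S$ in this way and has $\mathrm{rk}(X')=\mathrm{rk}(\overline{X'})<W$. Lemma 9 yields probes of size less than $3W$ for both $X\cap X'$ and $X\setminus X'$. We continue with those of the two sets that are nonempty.

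At least every second step along a branch splits its set properly, so there are $O(n)$ steps. The proper splits form a binary tree, and suppressing its root gives a layout. Each set in this tree is a singleton or has a probe of size at most $3W$. Hence the width is at most $2^{3W}$. □

## 6 An Algorithm for Anchor-Width

We now prove our main result, together with its counterpart for value-width. Both algorithms are deterministic and receive only the MA instance.

**Theorem 10.** MA *is fixed-parameter tractable parameterized by anchor-width.*

**Theorem 11.** MA *is in* XP *parameterized by value-width.*

### 6.1 Main Notation

We treat the features as variables and write $z^D=\prod_{f\in D}f$. Let $\mathcal D$ be the family of inclusion-minimal sets among the $D(e)$ with $e$ negative. Define
$$P^-=\sum_{D\in\mathcal D}z^D,\qquad P^+=\sum_{\substack{e\text{ positive}\\ F\setminus D(e)\text{ is an anchor}}}z^{D(e)}.$$
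No anchor covers a positive example omitted from $P^+$. So for every anchor $A$, we obtain $\mathrm{val}(A)$ from $P^+$ by substituting $0$ on $A$ and $1$ elsewhere.

A layout of $F$ is *$b$-good* if $\mathrm{rk}_{P^-}(X)\le b$ and $\mathrm{rk}_{P^+}(X)\le b$ for all its sides $X$.

**Lemma 12.** *In time fpt for $v=vw(I)$, we can compute a $b$-good layout, where $b$ is bounded by a computable function of $v$.*

*Proof.* Let $X$ be a side of a layout witnessing $v$.

A set $D$ belongs to $\mathcal D$ exactly if $F\setminus D$ is not an anchor but becomes one after adding any single feature of $D$. Therefore row $\alpha$ of the coefficient matrix of $P^-$ is determined by row $X\setminus\alpha$ of $\widehat M_X$ together with the set of its rows at $(X\setminus\alpha)\cup\{f\}$, $f\in\alpha$. Since $\widehat M_X$ has at most $2^v$ distinct rows, $\mathrm{rk}_{P^-}(X)\le2^{v+2^v}$.

If $F\setminus D$ is not an anchor, the coefficient of $z^D$ in $P^+$ is zero. Otherwise all supersets of $F\setminus D$ are anchors, and Möbius inversion shows that the coefficient is
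$$\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\,\mathrm{val}(F\setminus D').$$
The matrix of these sums arises from $M_X$ by row and column operations. The coefficient matrix of $P^+$ is its entrywise product with a reindexed copy of $\widehat M_X$. Thus $\mathrm{rk}_{P^+}(X)\le v^2$.

Let $P=P^-+yP^+$ for a new variable $y$. Attaching $y$ anywhere to the layout shows that $P$ has a layout of width at most $2^{v+2^v}+v^2$. We run Theorem 4 on $P$ for $w=1,2,\dots$ until it returns a layout, and then delete $y$. On each cut, the coefficient matrices of $P^-$ and $P^+$ are submatrices of that of $P$. This gives the bound on $b$. □

### 6.2 Overview and Informal Description of the Algorithm

Our dynamic program runs on the layout from Lemma 12. This layout need not resemble one that witnesses small anchor-width, and Theorem 3 shows that small ranks alone are not enough.

We close this gap in two steps. First, we show that in an instance of small anchor-width, *every* value matrix of small rank is covered by few additive submatrices. Second, we show that these submatrices can be told apart by polynomials of bounded degree. This lets us discard partial solutions by linear algebra, without computing the submatrices.

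### 6.3 Small Rank Implies Few Additive Submatrices

An *$\ell$-grid* of $M_X$ consists of $\ell$ rows and $\ell$ columns such that any two of these rows and any two of these columns have a nonzero mixed difference.

We use the finite product Ramsey theorem. It says that for all $a,s,t$ there is a computable $\ell$ with the following property. For every $t$-coloring of $\binom{[\ell]}a\times\binom{[\ell]}a$, there are $s$-element sets $J,J'\subseteq[\ell]$ such that $\binom Ja\times\binom{J'}a$ is monochromatic.

**Lemma 13.** *There is a computable function $\ell(w,r)$ such that the following holds. If $aw(I)\le w$ and $X\subseteq F$ satisfies $\operatorname{rank}M_X\le r$, then $M_X$ has no $\ell(w,r)$-grid.*

*Proof.* Fix a layout witnessing $aw(I)\le w$, with witnessing colorings for each of its cuts. Root it by subdividing an edge, and call the set of leaves below a node a *cluster*. For the cluster $F$, a single color suffices.

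A grid of $M_X$ *lives in* $Z\subseteq F$ if its rows, as sets of features, all agree outside $Z$, and the same holds for its columns. Let $\mu(Z)$ be the largest size of a grid living in $Z$. Then $\mu(Z)=1$ whenever $|Z|\le1$. We have to bound $\mu(F)$.

*Step 1: splitting at a cluster.* We show that there is a computable increasing function $R$, depending only on $w$ and with $R(s)\ge s$, such that for every cluster $H$ and every $Z\subseteq F$,
$$\mu(Z\cap H)<s\ \text{ and }\ \mu(Z\setminus H)<s\quad\Longrightarrow\quad\mu(Z)<R(s).\tag{4}$$

Take a sufficiently large grid living in $Z$, with rows $A_i$ and columns $B_j$, and put $S_{ij}=A_i\cup B_j$. By the Ramsey theorem with $a=1$, we may pass to a large subgrid on which the colors of $S_{ij}\cap H$ and $S_{ij}\setminus H$ are constant. After renumbering, additivity gives
$$\mathrm{val}(S_{ij})=\mathrm{val}\bigl((S_{ij}\cap H)\cup(S_{11}\setminus H)\bigr)+\mathrm{val}\bigl((S_{11}\cap H)\cup(S_{ij}\setminus H)\bigr)-\mathrm{val}(S_{11}).$$
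So for any two rows and two columns, one of the first two terms has a nonzero mixed difference. By the Ramsey theorem with $a=2$, the same term works throughout some $s\times s$ subgrid.

The first term is the entry of $M_X$ in row $(A_i\cap H)\cup(A_1\setminus H)$ and column $(B_j\cap H)\cup(B_1\setminus H)$. It therefore gives an $s$-grid living in $Z\cap H$. Likewise, the second term gives one living in $Z\setminus H$. This proves (4).

*Step 2: finding separated grids.* Let $s_0=w^r+1$ and $s_{i+1}=R(s_i)$. Suppose for a contradiction that $\mu(F)\ge s_{r+1}$.

Put $F_0=F$. As long as $\mu(F_{i-1})\ge s_0$, choose a minimal cluster $H_i$ with $\mu(F_{i-1}\cap H_i)\ge s_0$. Set $Z_i=F_{i-1}\cap H_i$ and $F_i=F_{i-1}\setminus H_i$. The cluster $H_i$ is not a singleton, so minimality and (4) give $\mu(Z_i)<s_1$.

If the process stopped after $i\le r$ steps, then $\mu(F_i)<s_1$. Applying (4) to $F_{i-1},\dots,F_0$ in turn would give $\mu(F)<s_{i+1}$. Hence we obtain sets $Z_1,\dots,Z_{r+1}$, and we fix an $s_0$-grid living in each.

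For $i<j$, the cluster $H_i$ contains $Z_i$ and avoids $Z_j$. Put $H_{ij}=H_i$ and $H_{ji}=F\setminus H_i$.

*Step 3: bounding the rank from below.* Let $i\ne j$, let $A$ be a row of grid $i$, and let $B$ be a column of grid $j$. The set $(A\cup B)\cap H_{ij}$ does not depend on the choice of $B$, and $(A\cup B)\cap H_{ji}$ does not depend on the choice of $A$.

Since $s_0>w^r$, each grid $i$ has two rows that give $(A\cup B)\cap H_{ij}$ the same color for every $j\ne i$. Similarly, each grid $j$ has two columns that give $(A\cup B)\cap H_{ji}$ the same color for every $i\ne j$.

Let $\Delta_{ij}$ be the mixed difference of the two rows chosen in grid $i$ and the two columns chosen in grid $j$. For $i\ne j$, this is also a mixed difference within one additive block of $M_{H_{ij}}$, so $\Delta_{ij}=0$. By the definition of a grid, $\Delta_{ii}\ne0$. Thus $(\Delta_{ij})$ has rank $r+1$. But it arises from $M_X$ by taking differences of rows and of columns, a contradiction. □

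In the next lemma, rows and columns are viewed as vectors.

**Lemma 14.** *Suppose that $M_X$ has rank at most $r$ and no $\ell$-grid, where $\ell\ge2$. Put $q=\ell^{3r}$. Then the rows can be covered by at most $q$ affine subspaces, and so can the columns, such that every row subspace and every column subspace together induce an additive submatrix.*

*Proof.* Start with the row space. Whenever the rows in a current subspace can be covered by at most $\ell^3$ proper affine subspaces of it, replace it by those among them that contain a row. Dimensions decrease, so we end with at most $q$ subspaces, none of which can be replaced. Do the same for the columns.

Suppose that a final row subspace $L$ and a final column subspace $L'$ induce a submatrix that is not additive. Call two vectors of $L$ *parallel* if their difference is constant on the coordinates of the columns in $L'$. Some two rows in $L$ are not parallel, so each parallel class is a proper affine subspace of $L$. As $L$ cannot be replaced, it contains pairwise non-parallel rows $A_1,\dots,A_\ell$.

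For $i\ne i'$, the difference of the coordinates $A_i$ and $A_{i'}$ is a non-constant affine function on $L'$. Choose columns $B_1,\dots,B_\ell$ in $L'$ one by one, so that each of these functions takes distinct values on them. Each choice has to avoid at most $\ell\binom\ell2\le\ell^3$ proper affine subspaces of $L'$, which is possible. The result is an $\ell$-grid, a contradiction. □

### 6.4 Formal Definition of Records and Preliminary Results

Let $A\subseteq X\subseteq F$. Put
$$\mathcal D_A=\{D\setminus X\mid D\in\mathcal D,\ D\cap A=\emptyset\}.$$
Obtain $P^+_A$ from $P^+$ by substituting $0$ on $A$ and $1$ on $X\setminus A$. The *record* of $A$ is the vector
$$\mathrm{rec}_X(A)=\mathbf e_{\mathcal D_A}\otimes P^+_A,$$
where $\mathbf e_{\mathcal D_A}$ is a formal unit vector indexed by the family $\mathcal D_A$. A record has at most $|E|$ nonzero coordinates and can be computed in polynomial time.

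From now on, fix a $b$-good layout and put $r=b\,2^{2^b}$.

**Observation 15.**

1. *For fixed $X\subseteq X'\subseteq F$ and $B\subseteq X'\setminus X$, the record $\mathrm{rec}_{X'}(A\cup B)$ is a linear function of $\mathrm{rec}_X(A)$. The row of $A$ in $M_X$ is also a linear function of $\mathrm{rec}_X(A)$.*
2. *If $X$ is a side of the layout, its records span a space of dimension at most $r$ and take at most $2^{2^b}(|E|+1)^b$ distinct values. In particular, $\operatorname{rank}M_X\le r$.*

*Proof.* The family $\mathcal D_{A\cup B}$ is determined by $\mathcal D_A$, and $P^+_{A\cup B}$ arises from $P^+_A$ by a fixed substitution. This defines a linear map on records. For $X'=F$, the value $\mathrm{val}(A\cup B)$ is the coordinate indexed by the empty family. This proves the first claim.

The coefficient matrix of $P^-$ is a 0/1 matrix with at most $2^b$ distinct rows. The family $\mathcal D_A$ is a union of supports of these rows, so it takes at most $2^{2^b}$ values. The polynomials $P^+_A$ lie in the space $L_{\overline X}(P^+)$ of dimension at most $b$. They are therefore determined by at most $b$ fixed coefficients, each in $\{0,\dots,|E|\}$. This proves the second claim. □

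We reduce families of partial solutions by keeping a basis. This follows the rank-based approach of Bodlaender *et al.* [2015] and the sparsification by low-degree polynomials of Jansen and Pieterse [2019].

Given a list of subsets of a side $X$, express their records in a basis of their span. The *$d$-lift* of a listed set is the vector of all monomials of degree at most $d$ in these coordinates. It has at most $\binom{r+d}d$ entries. On the list, every polynomial of degree at most $d$ in the record is a linear function of the $d$-lift.

A family of subsets of $X$ is *$d$-spanning* if every polynomial of degree at most $d$ in $\mathrm{rec}_X$ that vanishes on the family vanishes on all subsets of $X$.

**Lemma 16.** *In time fpt for $b+d$, we can compute a $d$-spanning family of size at most $\binom{r+d}d$ for every side. In time fpt for $b+\ell$, we can decide whether the value matrix of some side has an $\ell$-grid.*

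*Proof.* Every side is a singleton or the disjoint union of two smaller sides $X_1$ and $X_2$. For a singleton, list both subsets. Otherwise list all unions $A_1\cup A_2$ of members of the families for $X_1$ and $X_2$.

Suppose that a polynomial of degree at most $d$ vanishes on this list. By Observation 15, it has degree at most $d$ in the record of $A_1$ when $A_2$ is fixed, and vice versa. So it vanishes for arbitrary $A_1$ and listed $A_2$, and then for arbitrary $A_1$ and $A_2$. Thus the list is $d$-spanning. We keep a subfamily whose $d$-lifts form a basis of the span of all listed $d$-lifts.

A choice of $\ell$ rows and $\ell$ columns is a grid exactly if the product of all its mixed differences is nonzero. This product has degree at most $\ell^3$ in the record of any one row or column. We can therefore replace the rows and columns of a grid, one at a time, by members of $\ell^3$-spanning families for $X$ and $\overline X$. It suffices to search these families exhaustively. □

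Let $\mathcal A$ be a family of subsets of $X$. A subfamily $\mathcal A'$ *represents* $\mathcal A$ if for all $A\in\mathcal A$ and $B\subseteq\overline X$, there is $A'\in\mathcal A'$ with $\mathrm{val}(A'\cup B)\ge\mathrm{val}(A\cup B)$.

**Lemma 17.** *Let $X$ be a side such that $M_X$ has no $\ell$-grid, and let $q=\ell^{3r}$. Given a family $\mathcal A$ of subsets of $X$, we can compute a representing subfamily of size at most $\binom{r+q}q^2$ in time fpt for $b+\ell$.*

*Proof.* Compute a $q$-spanning family $\mathcal B$ for $\overline X$ by Lemma 16. For each $B'\in\mathcal B$, scan $\mathcal A$ in order of non-increasing $\mathrm{val}(\,\cdot\,\cup B')$. Keep a set if its $q$-lift is not spanned by the lifts kept earlier in this scan. Let $\mathcal A'$ consist of all sets kept in some scan. The size bound is immediate.

For the analysis, fix the covers from Lemma 14, and let $A\in\mathcal A$ and $B\subseteq\overline X$.

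For each column subspace that does not contain the column of $B$, choose an affine function that vanishes on this subspace but not at that column. By Observation 15, the product of these functions is a polynomial of degree at most $q$ in $\mathrm{rec}_{\overline X}$. It is nonzero at $B$, and hence at some $B'\in\mathcal B$. The column of $B'$ lies in some subspace of the cover, and this subspace must also contain the column of $B$.

Form the analogous product for the row of $A$. It is a linear function of the $q$-lift and is nonzero at $A$. In the scan for $B'$, the lift of $A$ is spanned by lifts of kept sets $A'$ with $\mathrm{val}(A'\cup B')\ge\mathrm{val}(A\cup B')$. The product is nonzero at one such $A'$, so the rows of $A$ and $A'$ lie in a common subspace of the cover. Additivity now gives
$$\mathrm{val}(A'\cup B)-\mathrm{val}(A\cup B)=\mathrm{val}(A'\cup B')-\mathrm{val}(A\cup B')\ge0.\qquad\square$$

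### 6.5 Putting It All Together

Both algorithms first compute a $b$-good layout by Lemma 12 and root it by subdividing an edge. We identify each node with the set of features below it.

*Proof of Theorem 10.* By Lemma 1, both $b$ and $r$ are bounded by computable functions of $aw(I)$. Using Lemma 16, we find the least $\ell\ge2$ such that no value matrix of a side has an $\ell$-grid. By Observation 15 and Lemma 13, $\ell$ is bounded by a computable function of $aw(I)$ as well. Put $q=\ell^{3r}$.

For each node $X$ and each $s\le|X|$, we compute a family $\mathcal R(X,s)$ that represents all $s$-element subsets of $X$. At a leaf, we store the unique such subset. At a node with children $X_1$ and $X_2$, we list all unions $A_1\cup A_2$ with $A_i\in\mathcal R(X_i,s_i)$ and $s_1+s_2=s$.

This list represents all $s$-element subsets of $X$. To see this, let $A$ be such a subset and let $B\subseteq\overline X$. First replace $A\cap X_1$ by a stored set $A_1$ of the same size, using the column $(A\cap X_2)\cup B$. Then replace $A\cap X_2$ in the same way, using the column $A_1\cup B$. Neither replacement decreases the value.

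At every inner node other than the root, we shrink the list by Lemma 17. At the root, we keep the whole list. The instance has a solution exactly if some $\mathcal R(F,s)$ with $s\le k$ contains a set of value greater than $c$.

There are $O(|F|^2)$ lists, each with at most $(|F|+1)\binom{r+q}q^4$ members. The total running time is therefore $g(aw(I))\cdot\|I\|^{O(1)}$ for a computable function $g$. □

*Proof of Theorem 11.* For each node $X$, we store one smallest set $A\subseteq X$ for each possible record. By Observation 15, the record of a union is determined by the records of its parts. So the table of an inner node can be computed from all unions of the sets stored at its children. The table of each side has at most $2^{2^b}(|E|+1)^b$ entries, and the records at the root determine the values. □

## 7 Conclusion

We have extended the fixed-parameter tractability of MINIMUM ANCHOR from rank-width to anchor-width. Tractability thus depends only on the existence of a layout along which the objective has small interfaces. That layout need not be supplied, and the incidence graph need not have small width. Relaxing small interfaces to small rank preserves polynomial-time solvability for fixed width but, under ETH, loses fixed-parameter tractability.

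Two quantitative questions remain. Can the approximation in Theorem 4 be made polynomial in $w$? And can the Ramsey argument in Lemma 13 be avoided, so that the running time has an elementary dependence on anchor-width?

## References

[Agrawal *et al.*, 2013] M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *Proc. STOC*, 2013.

[Balabán *et al.*, 2025] J. Balabán, D. Mock, and P. Rossmanith. Solving partial dominating set and related problems using twin-width. arXiv:2504.18218, 2025.

[Bergougnoux *et al.*, 2023] B. Bergougnoux, J. Dreier, and L. Jaffke. A logic-based algorithmic meta-theorem for mim-width. *Proc. SODA*, 2023.

[Bhargava *et al.*, 2024] V. Bhargava, P. Dutta, S. Ghosh, and A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.

[Bodlaender and van Antwerpen-de Fluiter, 2001] H. L. Bodlaender and B. van Antwerpen-de Fluiter. Reduction algorithms for graphs of small treewidth. *Information and Computation*, 167, 2001.

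[Bodlaender *et al.*, 2015] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243, 2015.

[Bojańczyk, 2023] M. Bojańczyk. The category of MSO transductions. Preprint, 2023.

[Bova and Szeider, 2017] S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. *Proc. PODS*, 2017.

[Bui-Xuan *et al.*, 2013] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle. Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. *Theoretical Computer Science*, 511, 2013.

[Dreier *et al.*, 2026] J. Dreier, N. Mählmann, and S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.

[Fomin *et al.*, 2014] F. V. Fomin, P. A. Golovach, D. Lokshtanov, and S. Saurabh. Almost optimal lower bounds for problems parameterized by clique-width. *SIAM Journal on Computing*, 43(5), 2014.

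[Geelen, 1999] J. F. Geelen. Maximum rank matrix completion. *Linear Algebra and its Applications*, 288, 1999.

[Jansen and Pieterse, 2019] B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory*, 11(4), 2019.

[Liu and Meng, 2026] C. Liu and B. Meng. Lower bounds for domination-type problems parameterized by rank-width. arXiv:2608.18854, 2026.

[Mignon and Ressayre, 2004] T. Mignon and N. Ressayre. A quadratic bound for the determinant and permanent problem. *International Mathematics Research Notices*, 2004.

[Murota, 2000] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[Ordyniak *et al.*, 2023] S. Ordyniak, G. Paesani, and S. Szeider. The parameterized complexity of finding concise local explanations. *Proc. IJCAI*, 2023.

[Oum and Seymour, 2006] S. Oum and P. D. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96(4), 2006.

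[Oum *et al.*, 2014] S. Oum, S. H. Sæther, and M. Vatshelle. Faster algorithms for vertex partitioning problems parameterized by clique-width. *Theoretical Computer Science*, 535, 2014.

[Ribeiro *et al.*, 2018] M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: High-precision model-agnostic explanations. *Proc. AAAI*, 2018.

[Robertson and Seymour, 1995] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63(1), 1995.

[Schrijver, 2000] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2), 2000.
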